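\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PT}{\mathbb{P}_T}
\newcommand{\PTt}{\widetilde{\mathbb{P}}_T}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\mink}[1]{\lfloor\min\rfloor^{k}_{#1}}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}

\title{Pessimism-Modulated Dynamics Belief by Bayes' Rule:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-based offline reinforcement learning (RL) has to plan with dynamics that the
data determine only in part. Guo, Shao and Geng handle this with a game in which,
at every step, $N$ transition models are drawn from a belief and the $k$th worst
is used. Their main theorem says that the game is equivalent to an ordinary MDP
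under a reweighted belief. In this work, we prove the theorem by one application
of Bayes' rule. The selected model is distributed as a fixed candidate conditioned
to beat $k-1$ specified rivals and lose to the others, and the reweighting factor
is the likelihood of that event. The proof uses no density of an order statistic,
no counting and no integration over level sets. It gives equality of trajectory
laws as well as of values. It also covers beliefs with atoms, where the original
formula needs a correction. For completeness, we include short proofs of the other
four theorems in the body of their paper.
\end{abstract}

\section{Introduction}

An offline RL agent must choose a policy from logged data, with no chance to try
it out. A model-based agent fits the dynamics and plans in the fitted model, at
the risk of exploiting errors in the fit. One remedy lowers the reward where the
model is uncertain \cite{MOPO,MOReL}. Another plans against the worst model in a
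fixed set \cite{Nilim}.

Guo, Shao and Geng \cite{GSG} put the pessimism into the sampling. An opponent
draws $N$ models from a belief, scores each by its expected continuation value,
and plays the one with the $k$th smallest score. Their main result
\cite[Theorem~2]{GSG} identifies this game with an MDP in which the belief is
multiplied by $F^{k-1}(1-F)^{N-k}$, where $F$ is the distribution function of the
score. They call the result the \emph{Pessimism-Modulated Dynamics Belief} (PMDB).

The original proof has three layers. A perturbation inequality for $k$th minima,
proved by cases, shows that the value exists. The density of an order statistic is
then quoted to compute the expected selected score. Finally, an integration over
the level sets of the score converts this into an expectation over models.

We work with the selected model directly. That model does not depend on how the
candidates are numbered. We may therefore condition on the first $k-1$ candidates
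scoring below candidate $k$ and the last $N-k$ scoring above it. The selected model
is then candidate $k$, and the condition has likelihood $F^{k-1}(1-F)^{N-k}$.
Bayes' rule gives PMDB. This replaces the second and third layers. The first is
replaced by the observation that a $k$th minimum is monotone and commutes with
adding a constant.

The ideas are classical. The conditioning is that of Bayes' billiard table
\cite{Bayes}, the symmetry is the independence of ranks and order statistics
\cite{HS}, and the contraction criterion is Blackwell's \cite{Blackwell}. Our
contribution is the short proof they give when combined. Theorems are numbered as
in \cite{GSG}, and Appendix~\ref{app} proves all of them without using any result
of that paper.

\section{Preliminaries}

\paragraph{Markov Decision Process (MDP)}
We consider MDPs $(\mathcal S,\mathcal A,T,r,\rho_0,\gamma)$ with standard Borel
state and action spaces, bounded reward $r$, initial law $\rho_0$ and discount
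$0<\gamma<1$. Policies are stationary and may be randomized. All functions and
kernels are measurable, Q-functions are bounded, and $\|\cdot\|$ is the supremum
norm. Integration is written as a product:
\[
\tau V=\int V(s')\,\tau(ds'),\qquad (\pi Q)(s)=\int Q(s,a)\,\pi(da|s).
\]
The expected discounted return of $\pi$ under the transition kernel $T$ is
$J(\pi,T)$.

\paragraph{Dynamics belief}
A \emph{model} at $(s,a)$ is a probability distribution $\tau$ for the next state.
A \emph{belief} is a kernel that assigns to each $(s,a)$ a distribution $\PT^{sa}$
over models. We assume nothing else about it.

\paragraph{The $k$th minimum}
Fix $1\le k\le N$. The $k$th smallest of $x_1,\dots,x_N$ is
\begin{equation}\label{eq:minmax}
\mink{i}\,x_i=\min_{|I|=k}\ \max_{i\in I}x_i .
\end{equation}
It is nondecreasing in each $x_i$, and it commutes with adding a constant and with
multiplying by a positive constant.

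\section{Pessimism-Modulated Dynamics Belief}\label{sec:pmdb}

\subsection{Formulation}

\paragraph{Alternating Markov game (AMG)}
In state $s$, the primary player draws $a\sim\pi(\cdot|s)$ and earns $r(s,a)$. A
fresh list $\mathcal T=(\tau_1,\dots,\tau_N)$ of candidates is drawn i.i.d.\ from
$\PT^{sa}$. The secondary player selects one, and the next state is drawn from it.
The return $J(\pi)$ is the infinitely nested expression of \cite{GSG}, that is,
the limit as $H\to\infty$ of
\begin{equation}\label{eq:J}
J_H(\pi)=\E_{\rho_0,\pi,\mathcal T_0}\mink{\tau^{(0)}\in\mathcal T_0}\;
\E_{\tau^{(0)},\pi,\mathcal T_1}\cdots
\mink{\tau^{(H-1)}\in\mathcal T_{H-1}}\;
\E_{\tau^{(H-1)},\pi}\Big[\sum_{t=0}^{H}\gamma^t r(s_t,a_t)\Big].
\end{equation}
One round of the game is described by the operators
\begin{equation}\label{eq:B}
(\M V)(s,a)=r(s,a)+\gamma\,\E\big[\mink{i}\,\tau_iV\big],
\qquad \B^\pi Q=\M(\pi Q).
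\end{equation}

\begin{theorem}[Policy Evaluation]\label{thm:pe}
The operator $\B^\pi$ is a $\gamma$-contraction. Its iterates from any Q-function
converge to its unique fixed point $Q^\pi=Q^\pi_{N,k}$, and
$J(\pi)=\rho_0\pi Q^\pi$.
\end{theorem}

The \emph{score} of a model is its continuation value
\[
g(\tau)=\tau\pi Q^\pi=\E_{\tau,\pi}\big[Q^\pi(s',a')\big].
\]
The secondary player selects the candidate $\tau^*$ with the $k$th smallest score.
Ties do not affect \eqref{eq:J}, and we break them uniformly at random.

\subsection{Pessimism-Modulated Dynamics Belief}

Let $F=F^{sa}$ be the distribution function of $g(\tau)$ for $\tau\sim\PT^{sa}$,
and put $b(p)=p^{k-1}(1-p)^{N-k}$, with $0^0=1$. The reweighting factor of
\cite{GSG} is
\begin{equation}\label{eq:w}
w(x)=b(F(x))=[F(x)]^{k-1}[1-F(x)]^{N-k}.
\end{equation}
We use \eqref{eq:w} wherever $F$ is continuous. If $F$ jumps at $x$, we let $w(x)$
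be the average of $b$ over $[F(x-),F(x)]$.

\begin{theorem}[Equivalent MDP with Pessimism-Modulated Dynamics Belief]
\label{thm:main}
For every belief and every policy $\pi$, the model selected at $(s,a)$ has law
\begin{equation}\label{eq:pmdb}
\PTt^{sa}(d\tau)\ \propto\ w\big(g(\tau)\big)\,\PT^{sa}(d\tau).
\end{equation}
The AMG is equivalent to the MDP
$(\mathcal S,\mathcal A,\widetilde T,r,\rho_0,\gamma)$ with
$\widetilde T(\cdot|s,a)=\E_{\tau\sim\PTt^{sa}}[\tau]$: under $\pi$, the two have
the same law of state-action trajectories, the same Q-function and the same return.

Moreover, if $F$ is continuous and $N\ge2$, then $w$ is nondecreasing up to
$x^*=F^{-1}\big(\frac{k-1}{N-1}\big)$ and nonincreasing afterwards, so it is
maximal at $x^*$. For $N=1$ it is constant.
\end{theorem}

Here $F^{-1}(q)$ may be any solution of $F(x)=q$. One exists for each $q\in[0,1]$
when $F$ is continuous, since scores are bounded. As in \cite{GSG}, the kernel
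$\widetilde T=\widetilde T^\pi$ depends on the policy. Optimizing in the game is
thus the same as maximizing $\pi\mapsto J(\pi,\widetilde T^\pi)$.

\medskip\noindent\textbf{Remark 1} (Beliefs with Atoms).
\emph{The proof in \cite{GSG} takes the score to have a density. In that case $F$
is continuous and Theorem~\ref{thm:main} contains the original statement unchanged.
At jumps, which occur for every finite ensemble, \eqref{eq:w} must be corrected.
Take one action, a start state with reward $0$, and two absorbing states with
values $0$ and $1$. Let the belief at the start be uniform on the two deterministic
moves to these states, and let $N=k=2$. The game reaches the better state with
probability $3/4$. Formula \eqref{eq:w} gives weights $1/2$ and $1$, hence
probability $2/3$. The averaged weights are $1/4$ and $3/4$, as required.}

\emph{The location of the peak also needs continuity. Let $N=3$ and $k=2$, and let
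three increasing scores have masses $0.4$, $0.09$ and $0.51$. The median is the top
score, but the middle score has the larger weight under either formula.}

\medskip
The next result describes how $N$ and $k$ control the degree of pessimism.

\begin{theorem}[Monotonicity]\label{thm:mono}
Pointwise, $Q^\pi_{N,k}$ is nonincreasing in $N\ge k$ and nondecreasing in
$k\le N$, and $Q^\pi_{N,N}$ is nondecreasing in $N$.
\end{theorem}

\section{Policy Optimization with Pessimism-Modulated Dynamics Belief}
\label{sec:opt}

The contraction criterion behind Theorem~\ref{thm:pe} also gives the optimization
results of \cite{GSG}. Fix $\alpha>0$ and a reference policy $\mu$. Define
$\bar J(\pi;\mu)$ like $J(\pi)$, with
$\alpha\KL{\pi(\cdot|s_t)}{\mu(\cdot|s_t)}$ subtracted from the reward at time $t$;
the value $-\infty$ is allowed. Define the soft operator by
\[
\bar\B^*_\mu Q=\M(\Phi^*_\mu Q),\qquad
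\Phi^*_\mu Q=\alpha\log\big(\mu\,e^{Q/\alpha}\big).
\]

\begin{theorem}[Regularized Policy Optimization]\label{thm:rpo}
The operator $\bar\B^*_\mu$ is a $\gamma$-contraction, so its iterates converge to
a unique fixed point $\bar Q^*$. The policy
$\bar\pi^*(da|s)\propto e^{\bar Q^*(s,a)/\alpha}\mu(da|s)$ maximizes
$\bar J(\cdot\,;\mu)$.
\end{theorem}

\begin{theorem}[Iterative Regularized Policy Optimization]\label{thm:irpo}
If $\bar J(\pi_{i+1};\pi_i)\ge\bar J(\pi_i;\pi_i)$, then
$J(\pi_{i+1})\ge J(\pi_i)$. Suppose further that $\pi_0$ has positive probabilities
or densities, and that each $\pi_{i+1}$ is the policy of Theorem~\ref{thm:rpo} for
$\mu=\pi_i$. Then $Q^{\pi_i}$ increases pointwise to a limit $Q^\infty$, and
$\pi_i(a|s)/\pi_i(a'|s)\to\infty$ whenever $Q^\infty(s,a)>Q^\infty(s,a')$.
\end{theorem}

\section{Related Works}

\paragraph{Dynamics beliefs}
The game and the five theorems are due to Guo, Shao and Geng \cite{GSG}, apart from
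the treatment of atoms and the statement about laws in Theorem~\ref{thm:main}.
Lin, Wang and Zheng \cite{PhyB} use mixtures of the weights \eqref{eq:w}. Bellman
operators that apply a risk measure to a belief are studied in
\cite{BRMDP,Benyamine}. Our proofs of Theorems~\ref{thm:mono}--\ref{thm:irpo}
shorten the comparison arguments of \cite{GSG}, and the variational identity they
use is standard for regularized MDPs \cite{Geist}.

\paragraph{Order statistics}
The law of an item selected by rank is classical, as the law of a concomitant of an
order statistic \cite{Yang,DN}, and we do not claim it as new. The usual routes to
the factor \eqref{eq:w} differentiate a binomial tail, count the possible positions
of the other samples \cite{DN}, or pass through quantiles to a Beta law, as in
\cite{OrderGrad}. The counting route is the closest to ours. Conditioning on one
arrangement, in the manner of \cite{Bayes}, removes the count and the normalizing
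constant, and it applies to the model itself. Averaging a weight over a jump of $F$
appears in \cite[Definition~3]{IGO}. The discrete case with $k=N$ is computed in
\cite{Beirami}, and uniform labels are a standard device for ties, used for
instance in \cite{SB}.

\section{Discussion}

The proof shows that PMDB is an exact posterior. Its evidence is $k-1$ wins and
$N-k$ losses against independent models from the belief. For continuous $F$, a
model with score $x$ wins each comparison with probability $F(x)$. The quantile
$\frac{k-1}{N-1}$ is therefore the maximum likelihood estimate of the winning
probability. All results here concern the exact game; we make no claim about the
neural approximation used in the experiments of \cite{GSG}.

\appendix
\section{Theorem Proof}\label{app}

The main theorem depends only on Lemma~\ref{lem} and Theorem~\ref{thm:pe}, which
provide the function $Q^\pi$ in its statement. Inequalities between functions are
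pointwise.

\subsection{Preliminaries}

\begin{lemma}[Blackwell's Criterion]\label{lem}
Let $B$ map Q-functions to Q-functions, and suppose that for all constants $c\ge0$,
\begin{equation}\label{eq:black}
Q\le Q'+c\quad\Longrightarrow\quad BQ\le BQ'+\gamma c .
\end{equation}
Then $B$ is a $\gamma$-contraction, and its iterates converge uniformly to a unique
fixed point $Q_B$. If $B'$ also satisfies \eqref{eq:black} and $BQ\le B'Q$ for all
$Q$, then $Q_B\le Q_{B'}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem}]
Take $c=\|Q-Q'\|$ in \eqref{eq:black}, exchange $Q$ and $Q'$, and apply Banach's
fixed point theorem. For the last claim, $c=0$ and induction give
$B^n0\le (B')^n0$.
\end{proof}

\subsection{Proofs for Section \ref{sec:pmdb}}

\begin{proof}[Proof of Theorem \ref{thm:pe}]
Expectations and $k$th minima are monotone and commute with adding constants. Hence
\begin{equation}\label{eq:M}
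V\le V'+c\quad\Longrightarrow\quad\M V\le\M V'+\gamma c ,
\end{equation}
and Lemma~\ref{lem} applies to $\B^\pi$. In \eqref{eq:J}, rewards already earned
and powers of $\gamma$ can be moved outside every later expectation and $k$th
minimum. Thus $J_H(\pi)=\rho_0\pi(\B^\pi)^Hr\to\rho_0\pi Q^\pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $(s,a)$ and write $x_i=g(\tau_i)$.

\medskip\noindent\fbox{The selected model}
First let $F$ be continuous, so that the scores are almost surely distinct.
Renumbering the candidates changes neither their joint law nor $\tau^*$. So, for
any measurable set $A$ of models,
$\Pr\big(\tau^*\in A,\ x_{\sigma(1)}<\dots<x_{\sigma(N)}\big)$ is the same for all
permutations $\sigma$. In other words, the orderings are equally likely and
$\tau^*$ is independent of the ordering. The event
\[
E=\{x_i<x_k\text{ for all }i<k,\quad x_i>x_k\text{ for all }i>k\}
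\]
is a nonempty union of orderings, and $\tau^*=\tau_k$ on $E$. By Bayes' rule,
\begin{equation}\label{eq:bayes}
\Pr(\tau^*\in A)=\Pr(\tau_k\in A\mid E)
=\frac1{\Pr(E)}\int_A\Pr(E\mid\tau_k=\tau)\,\PT^{sa}(d\tau).
\end{equation}
Given $\tau_k=\tau$, each other score independently falls below $g(\tau)$ with
probability $F(g(\tau))$. Hence $\Pr(E\mid\tau_k=\tau)=b(F(g(\tau)))=w(g(\tau))$,
which proves \eqref{eq:pmdb}.

For general $F$, break ties with independent uniform labels $u_i\in[0,1]$, ordering
the pairs $(x_i,u_i)$ lexicographically. The labelled candidates are i.i.d.\ and
almost surely strictly ordered, so \eqref{eq:bayes} holds with $E$ defined by this
order. Given $x_k=x$ and $u_k=u$, each rival now falls below with probability
$p_u=(1-u)F(x-)+uF(x)$. The likelihood is therefore $\int_0^1b(p_u)\,du=w(x)$.

\medskip\noindent\fbox{The equivalent MDP}
Candidates are drawn afresh in each round. Given the history up to $(s,a)$, the
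next state thus has law $\E[\tau^*]=\widetilde T(\cdot|s,a)$, so the trajectory
laws agree. Since $\mink{i}\,x_i=\tau^*\pi Q^\pi$, the equation
$Q^\pi=\B^\pi Q^\pi$ reads
\[
Q^\pi=r+\gamma\,\widetilde T\pi Q^\pi .
\]
Iterating gives $Q^\pi=\sum_{t\ge0}(\gamma\widetilde T\pi)^tr$, which is the
Q-function of the MDP. Hence $J(\pi)=\rho_0\pi Q^\pi=J(\pi,\widetilde T)$.

\medskip\noindent\fbox{The shape of $w$}
On $(0,1)$, the derivative $(\log b)'(p)=\frac{k-1}{p}-\frac{N-k}{1-p}$ has the
sign of $(k-1)-(N-1)p$. For $N\ge2$, the function $b$ therefore increases up to
$\frac{k-1}{N-1}$ and decreases afterwards. For continuous $F$ we have
$w=b\circ F$, and the claim follows because $F$ is nondecreasing. For $N=1$ we have
$b\equiv1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mono}]
Let $x_{k:N}$ be the $k$th smallest of the first $N$ terms of a sequence. By
\eqref{eq:minmax},
\[
x_{k:N+1}\le x_{k:N},\qquad x_{k:N}\le x_{k+1:N}\quad(k<N),\qquad
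x_{N:N}\le x_{N+1:N+1}.
\]
Apply this to $x_i=\tau_i\pi Q$ for one infinite i.i.d.\ sequence of models, and
take expectations. The corresponding operators are ordered, and by Lemma~\ref{lem}
so are their fixed points.
\end{proof}

\subsection{Proofs for Section \ref{sec:opt}}

Put $\Phi^\pi_\mu Q=\pi Q-\alpha\KL{\pi}{\mu}$, with the divergence taken at each
state, and $\bar\B^\pi_\mu Q=\M(\Phi^\pi_\mu Q)$. These definitions and
\eqref{eq:M} also make sense for functions that are bounded above and may equal
$-\infty$. Unfolding as in Theorem~\ref{thm:pe} gives
\begin{equation}\label{eq:Jbar}
\bar J(\pi;\mu)=\lim_{H\to\infty}\rho_0\Phi^\pi_\mu(\bar\B^\pi_\mu)^Hr .
\end{equation}
The limit exists in $[-\infty,\infty)$, because passing from $H$ to $H+1$ raises
the value by at most $\gamma^{H+1}\|r\|$. For bounded $Q$, let
$\pi_Q\propto e^{Q/\alpha}\mu$. Then
$\alpha\log(d\pi_Q/d\mu)=Q-\Phi^*_\mu Q$, so
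\begin{equation}\label{eq:gibbs}
\Phi^\pi_\mu Q=\Phi^*_\mu Q-\alpha\KL{\pi}{\pi_Q}\le\Phi^*_\mu Q,
\qquad\text{with equality for }\pi=\pi_Q .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:rpo}]
The map $\Phi^*_\mu$ is monotone and commutes with adding constants. By
\eqref{eq:M}, Lemma~\ref{lem} applies to $\bar\B^*_\mu$. For every $\pi$,
monotonicity, \eqref{eq:Jbar} and \eqref{eq:gibbs} give
\[
\bar J(\pi;\mu)\le\lim_{H\to\infty}\rho_0\Phi^*_\mu(\bar\B^*_\mu)^Hr
=\rho_0\Phi^*_\mu\bar Q^* .
\]
For $\bar\pi^*=\pi_{\bar Q^*}$ the divergence from $\mu$ is at most
$2\|\bar Q^*\|/\alpha$, so Lemma~\ref{lem} applies to $\bar\B^{\bar\pi^*}_\mu$. By
the equality case of \eqref{eq:gibbs}, its fixed point is $\bar Q^*$, and
$\bar J(\bar\pi^*;\mu)=\rho_0\Phi^{\bar\pi^*}_\mu\bar Q^*=\rho_0\Phi^*_\mu\bar Q^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:irpo}]
The penalty is nonnegative and vanishes for $\pi=\mu$. Hence
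\[
J(\pi_{i+1})\ge\bar J(\pi_{i+1};\pi_i)\ge\bar J(\pi_i;\pi_i)=J(\pi_i).
\]
For the second claim, let $\bar Q_i$ be the fixed point of $\bar\B^*_{\pi_i}$. By
the preceding proof, it is also the fixed point of $\bar\B^{\pi_{i+1}}_{\pi_i}$.
We have $\B^{\pi_i}\le\bar\B^*_{\pi_i}$ by \eqref{eq:gibbs}, and
$\bar\B^{\pi_{i+1}}_{\pi_i}\le\B^{\pi_{i+1}}$. Lemma~\ref{lem} gives
\[
Q^{\pi_i}\le\bar Q_i\le Q^{\pi_{i+1}}\le\|r\|/(1-\gamma),
\]
where the last bound holds because $Q^{\pi_{i+1}}$ is the Q-function of an MDP with
reward $r$. Both sequences therefore increase to the same limit $Q^\infty$. The
update rule gives
\[
\log\frac{\pi_i(a|s)}{\pi_i(a'|s)}
=\log\frac{\pi_0(a|s)}{\pi_0(a'|s)}
+\frac1\alpha\sum_{j<i}\big(\bar Q_j(s,a)-\bar Q_j(s,a')\big).
\]
If $Q^\infty(s,a)>Q^\infty(s,a')$, the summands have a positive limit, so the sum
tends to $+\infty$.
\end{proof}

\end{document}
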